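# GLOBAL CONVERGENCE RATES IN NONPARAMETRIC REGRESSION WHEN MOST OBSERVATIONS ARE OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Shi and Li (1995) for B-spline M-estimators allows the probability of a small error to be any positive number. We determine how the best possible rate depends on this probability. Let the regression function have Hölder smoothness $r>1$ with constant one, and let the design density be bounded away from zero and infinity. Let the errors be i.i.d., symmetric and independent of the design, with $\mathcal P(|u|\le\sigma)\ge q$, where $q\le 1/2$. Put
$$k_*=\min\{(nq^2/\sigma^2)^{1/(2r+1)},\ nq^{(2r+2)/(2r+1)}\}.$$
If $k_*\ge1$ and $nq^2\ge C\log n$, the minimax $\mathcal L^2$ rate in probability for the derivative of order $l<r$ is $k_*^{-(r-l)}$, with no logarithmic factor. The second term in $k_*$ arises because exact observations can be hidden among the outliers. In contrast, every B-spline M-estimator with an even, differentiable, convex loss and deterministic knots has worst-case error at least of order $(nq^2)^{-r}$. For $\sigma=0$ this exceeds the minimax rate by the factor $q^{-2r^2/(2r+1)}$.

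*Key words and phrases:* B-spline, M-estimator, minimax lower bound, nonparametric regression, oblivious outliers.

## 1. Introduction

Consider i.i.d. observations
$$Y_i=g_0(T_i)+u_i,\qquad 1\le i\le n, \tag{1.1}$$
where $T_i\in[0,1]$, the errors $u_i$ are independent of the design, and $g_0$ has smoothness $r$. Let $\mathcal S$ be a spline space and $\Psi$ the derivative of a convex loss. A B-spline M-estimator is a solution $\widehat g\in\mathcal S$ of
$$\sum_{i=1}^n\Psi(Y_i-\widehat g(T_i))\,S(T_i)=0\qquad\text{for all }S\in\mathcal S. \tag{1.2}$$
Shi and Li (1995) proved that, with suitable knots, its derivative of order $l$ converges at the rate $n^{-(r-l)/(2r+1)}$. By Stone (1982), this power of $n$ cannot be improved in general.

Their Condition 4 is remarkably weak. It asks of the error distribution only that $q=\mathcal P(|u_1|\le c_1)$ be positive, where $\Psi$ has slope bounded below on a neighborhood of $[-c_1,c_1]$. Nearly all the observations may therefore be outliers. Since the error distribution is fixed in their theorem, the cost of these outliers is absorbed into an $O_P$ symbol. We ask what the unavoidable cost is, and whether (1.2) pays more.

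For linear models this question is studied under the name of *oblivious outliers*; see Tsakonas et al. (2014) and Suggala et al. (2019). For well-spread designs with $d$ parameters, d'Orsi, Novikov and Steurer (2021) showed that Huber's estimator has the optimal squared error $d/(nq^2)$, in units of the inlier scale, once $n\gtrsim d/q^2$. For exact inliers, Diakonikolas et al. (2025) gave evidence that the factor $q^{-2}$ in the sample size is a computational barrier, although $q^{-1}$ suffices statistically. In nonparametric regression, Brown, Cai and Zhou (2008) obtained the classical rates for a wide class of heavy-tailed errors, and Li and Neykov (2026) studied minimax rates under adversarial replacement of observations. We know of no earlier determination of the nonparametric rate as $q\to0$.

The linear theory suggests two answers when the inliers are exact: $(nq)^{-r}$, as if the inliers could be identified, and $(nq^2)^{-r}$. We show that for $r>1$ both are wrong. The minimax rate is
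$$(nq)^{-r}\,q^{-r/(2r+1)},$$
whereas convex B-spline M-estimators with deterministic knots cannot do better than $(nq^2)^{-r}$.

The lower bound hides the inliers on a random smooth curve. The amount of clutter needed for this matches the "connect the dots" scaling of Arias-Castro et al. (2005); see Arias-Castro, Donoho and Huo (2006) for the associated detection problem. Bounding a second moment through the overlap of two unpredictable paths is an idea used by Arias-Castro et al. (2008). Here the planted points lie exactly on the curve, so tight clusters of them make that moment diverge. The main step is to control these clusters by using the randomness of the slope of the curve.

Section 2 constructs an estimator that attains the minimax rate. The results are stated in Section 3 and illustrated in Section 4. Sections 5 to 7 contain the proofs.

## 2. Construction of the Estimator

Let $m\ge1$ be an integer, $\gamma\in(0,1]$ and $r=m+\gamma$. Let $\mathcal H$ be the class of functions on $[0,1]$ with
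$$|g^{(m)}(t)-g^{(m)}(t')|\le M_0|t-t'|^\gamma .$$
Let $b$ and $B$ be lower and upper bounds for the design density. For $0<q\le1/2$ and $\sigma\ge0$, let $\mathcal F(q,\sigma)$ be the set of distributions $F$ that are symmetric about zero and satisfy $F([-\sigma,\sigma])\ge q$. Put
$$k_1=(M_0^2nq^2/\sigma^2)^{1/(2r+1)},\qquad k_2=nq^{(2r+2)/(2r+1)},\qquad k_*=\min(k_1,k_2),$$
with $k_1=\infty$ if $\sigma=0$.

All constants depend only on $m,\gamma,b,B$, and $c,C$ may change from line to line. Dividing the responses and $\sigma$ by $M_0$, we take $M_0=1$ in this section and in the proofs.

We first estimate $g_0(x)$ at a point $x\le1/2$. For $x>1/2$ the construction is reflected. With constants $A_1,A_2,A_3\ge1$ chosen in Section 6, set $p=4m^2$ and
$$s=\sigma+(nq)^{-r},\qquad H=\min\Big\{1,\Big(\frac{s^2}{nq^2}\Big)^{1/(2r+1)}\Big\},\qquad \varepsilon=\frac{s}{q\sqrt{nH}},$$
$$h=\frac{A_3\log(e/q)}{nq},\quad \bar s=\sigma+h^r,\quad w_1=\frac H{4p},\quad w_3=\frac{A_2}{nq^2},\quad w_2=\min\Big\{w_3,\frac{\varepsilon h}{\bar s}\Big\}.$$
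Let $x_\nu=x+\nu w_1$ for $0\le\nu<p$. The $3p$ intervals $[x_\nu,x_\nu+w_j]$ are called *windows*. The first $p\lceil w_3/h\rceil$ consecutive intervals of length $h$ to the right of $x$ are called *cells*. All these intervals lie in $[0,1]$ when $nq^2$ exceeds a constant.

Call $g\in\mathcal H$ *acceptable* if its residuals $R_i=Y_i-g(T_i)$ satisfy
$$\big|\#\{i:T_i\in J,\ R_i\le y\}-\#\{i:T_i\in J,\ R_i\ge-y\}\big|\le2A_1\sqrt{n|J|} \tag{2.1}$$
for every window $J$ and every real $y$, and
$$\#\{i:T_i\in I,\ |R_i|\le\sigma\}\ge bnqh/2 \tag{2.2}$$
for every cell $I$. The *preliminary estimate* is the supremum of $g(x)$ over acceptable $g$, or zero if this is not finite. It is universally measurable, since acceptability is a Borel condition on the data and $g$. Condition (2.1) uses the symmetry statistic of Butler (1969). Defining a fit by constraints on its residuals is in the spirit of Davies and Kovac (2001).

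Next let $j_0=\lceil24\log n\rceil$. For each $j\le j_0$, compute the preliminary estimate from $j$ disjoint subsamples of size $\lfloor n/j\rfloor$. Let $\mathcal I_j$ be the closed interval centered at a median of these $j$ values, with radius
$$e_j=A_4\,j^{r+1/2}k_*^{-r},$$
where $A_4$ is a further constant. Let $\widetilde g(x)$ be the midpoint of $\mathcal I_j\cap\dots\cap\mathcal I_{j_0}$ for the smallest $j$ that makes this set nonempty. This way of combining confidence levels follows Devroye et al. (2016).

Finally, divide $[0,1]$ into $\lceil k_*\rceil$ equal intervals. On each, interpolate $\widetilde g$ at $m+1$ equally spaced nodes by a polynomial of degree $m$. The estimator $\widehat g_n$ is the orthogonal projection, in $L^2(dt)$, of this interpolant onto the splines of order $m+1$ on the same partition.

## 3. Asymptotic Theory

We use three conditions.

**Condition 1.** $T$ has a density $f$ with $0<b\le f\le B<\infty$ on $[0,1]$.

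**Condition 2.** $g_0\in\mathcal H$, where $m\ge1$.

**Condition 3.** The errors are i.i.d., independent of the design, and have a distribution $F\in\mathcal F(q,\sigma)$, where $0<q\le1/2$ and $\sigma\ge0$.

Every such $F$ satisfies Conditions 3 and 4 of Shi and Li (1995) for Huber's $\Psi$ with corner larger than $\sigma$. The parameters $q$, $\sigma$ and $M_0$ may depend on $n$. Write $\|g\|^2=\int_0^1g^2f$.

**Theorem 1.** *Assume Conditions 1–3 and $k_*\ge1$. There is an $F\in\mathcal F(q,\sigma)$ such that, for $l=0,\dots,m$, every estimator $\widehat\phi$ of $g_0^{(l)}$ satisfies*
$$\sup_{g_0\in\mathcal H}\mathcal P\big\{\|\widehat\phi-g_0^{(l)}\|>cM_0k_*^{-(r-l)}\big\}\ge1-e^{-k_*}.$$
*The estimator may use knowledge of $F$.*

**Theorem 2.** *Assume Conditions 1–3, $n\ge2$, $k_*\ge1$ and $nq^2\ge C_0\log n$, where $C_0$ is a sufficiently large constant. Then, for $l=0,\dots,m$ and $z\ge1$,*
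$$\sup_{g_0\in\mathcal H}\ \sup_{F\in\mathcal F(q,\sigma)}\mathcal P\big\{\|\widehat g_n^{(l)}-g_0^{(l)}\|>zM_0k_*^{-(r-l)}\big\}\le C(z^{-2}+n^{-2}).$$

**Theorem 3.** *Assume Conditions 1–3 and $nq^2\ge1$. Let $\Psi$ be odd, continuous, nondecreasing and not identically zero. Let $\mathcal S$ be the space of splines of order $m+1$ with any deterministic finite set of simple knots. Both may depend on $n,q,\sigma,M_0$. Then every solution $\widehat g$ of (1.2) satisfies*
$$\sup_{g_0\in\mathcal H}\ \sup_{F\in\mathcal F(q,\sigma)}\mathcal P\big\{\|\widehat g-g_0\|\ge cM_0(nq^2)^{-r}\big\}\ge\tfrac12,$$
*where $c$ depends neither on $\Psi$ nor on the knots.*

**Remark 3.1.** For fixed $q$, $M_0$ and $\sigma>0$, we recover the rate of Shi and Li. Two transitions occur as $\sigma/M_0$ decreases. Below $(nq^2)^{-r}$ we have $k_*>nq^2$, and the estimators of Theorem 3 lose a factor of order at least $(k_*/(nq^2))^r$. Below $(nq)^{-r}$ we have $k_*=k_2$, and more accurate inliers no longer improve the minimax rate.

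**Remark 3.2.** The sample size condition in Theorem 2 is necessary up to the logarithm. Give the point $jA$ mass $q\{(1-q)/(1+q)\}^{|j|}$ for each $j\in\mathbb Z$. This distribution lies in $\mathcal F(q,0)$, and its Hellinger affinity with its shift by $A$ is $(1-q^2)^{1/2}$. The samples from $g_0=0$ and $g_0=A$ are thus within $q\sqrt n$ in total variation, however large $A$ is.

**Remark 3.3.** The estimator of Section 2 uses $q,\sigma,M_0,r,b$ and $B$, and we do not claim that it can be computed in polynomial time. The restriction $r>1$ is used in the proofs of both Theorems 1 and 2. The range $1/2<r\le1$ of Shi and Li is not covered.

## 4. An Example

Take linear splines, $r=2$, $M_0=1$, $\sigma=0$ and $q=n^{-\vartheta}$ with $0<\vartheta<1/2$. Table 1 gives the exponents in the resulting negative powers of $n$. The second column is the benchmark $(nq)^{-2}$ for interpolation of $nq$ exact observations.

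Table 1. Exponents of convergence for $r=2$

| $\vartheta$ | Benchmark | Minimax (Theorems 1, 2) | Estimators of Theorem 3, at most |
|---|---|---|---|
| general | $2-2\vartheta$ | $2-12\vartheta/5$ | $2-4\vartheta$ |
| 0.10 | 1.80 | 1.76 | 1.60 |
| 0.25 | 1.50 | 1.40 | 1.00 |
| 0.45 | 1.10 | 0.92 | 0.20 |

As $\vartheta\uparrow1/2$, the last exponent tends to zero, while the minimax exponent tends to $4/5$.

## 5. Proof of Theorem 1

Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $|\psi|\le1$. Scale it so that, for every $\ell>0$, any signed sum of copies $\ell^r\psi((t-t_0)/\ell)$ on disjoint intervals has Hölder constant at most $1/2$. For $\theta$ uniform on $\{-1,1\}^k$, let
$$G_\theta(t)=k^{-r}\sum_{j=1}^k\theta_j\psi(kt-j+1).$$
The squared distance between $G_\theta^{(l)}$ and $G_{\theta'}^{(l)}$ is at least $ck^{-2(r-l)-1}$ times the Hamming distance between $\theta$ and $\theta'$. Hence, for a small constant $c_2$ and any fixed function $\phi$,
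$$\mathcal P\{\|\phi-G_\theta^{(l)}\|\le2c_2k^{-(r-l)}\}\le e^{-k/8}. \tag{5.1}$$
Indeed, this set of $\theta$ has Hamming diameter at most $k/4$, and Hoeffding's inequality applies. Let $E$ be the event in (5.1) with $\phi=\widehat\phi$.

**Two simple cases.** Suppose that $k_*=k_1$. Take $F=N(0,\sigma^2/(4q^2))$, which lies in $\mathcal F(q,\sigma)$ because $q\le1/2$. Let $g_0=G_\theta$ with $k=\lceil48k_1\rceil$. The likelihood ratio with respect to $g_0=0$ has second moment at most $\exp(4nq^2k^{-2r}/\sigma^2)\le e^{4k_1}$. By the Schwarz inequality and (5.1), $\mathcal P(E)\le e^{2k_1-k/16}\le e^{-k_1}$.

Suppose next that $k_*=k_2$ and $q>q_0$, where $q_0$ is a constant chosen below. Take $u_i=0$, $g_0=G_\theta$ and $k=16n$. Given the design, the responses take at most $2^n$ values. So $\mathcal P(E)\le2^ne^{-2n}\le e^{-k_2}$, and $k\le16q_0^{-2}k_2$.

**The main case.** Now let $k_*=k_2$ and $q\le q_0$. We take
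$$F=q\,(\text{unit mass at }0)+(1-q)N(0,\delta^2),\qquad\delta=\beta(nq)^{-r}/q, \tag{5.2}$$
with a small constant $\beta$. We also take $g_0=G_\theta+\Xi$, where $\Xi$ is the following independent random function.

Choose $\eta>0$ so small that $\eta<\gamma$, $2\eta<r-1$ and
$$\kappa(1+\eta)\le2(r-1)-3\eta,\qquad\text{where }\kappa=\frac{r-1+2\eta}{1-\eta}. \tag{5.3}$$
This is possible because $r>1$. Put
$$L=nq/k_2=q^{-1/(2r+1)},\qquad\alpha(\ell)=\ell^r\min(\ell,1/\ell)^\eta.$$
Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. With $z=nqt$, define
$$\Xi(t)=c_3(nq)^{-r}\sum_{\ell\in\{L,L/2,L/4,\dots\}}\alpha(\ell)\sum_{\nu\in\mathbb Z}\big\{\xi_{\ell\nu}+\xi'_{\ell\nu}(z/\ell-\nu)\big\}\chi(z/\ell-\nu),$$
where all the coefficients are independent and uniform on $[-1,1]$.

Level $\ell$ has Hölder constant at most $Cc_3\min(\ell,1/\ell)^\eta$. These constants are summable, so $g_0\in\mathcal H$ for a small constant $c_3$. Summing the supremum norms of the levels gives
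$$\sup_t|\Xi^{(l)}(t)|\le CL^{-\eta}k_2^{-(r-l)},\qquad0\le l\le m. \tag{5.4}$$

For a set $A=\{t_1<\dots<t_N\}\subset[0,1]$, put $z_i=nqt_i$ and define its *gaps* by $x_1=L$ and $x_i=\min(z_i-z_{i-1},L)$ for $i\ge2$. A gap is *short* if it is less than one, and *long* otherwise. Let
$$X_-=\prod_{x_i<1}x_i^{-1},\qquad X_+=\prod_{x_i\ge1}x_i,\qquad\pi(A)=X_-^{1-\eta}X_+^{-1-\eta}.$$
Set $C_1=B(1+2/\eta)$. Call a finite set *regular* if every nonempty subset $A$ satisfies
$$\pi(A)\le e^{3k_2}(2C_1)^{|A|}.$$
Subsets of regular sets are regular. The following lemma is proved at the end of the section.

**Lemma 5.1.** (i) *Retain each design point independently with probability $q'$. For $N\ge1$, the expected sum of $\pi(A)$ over all $N$-point sets $A$ of retained points is at most $e^{k_2}(C_1q'/q)^N$.*

(ii) *If $A$ is a fixed regular set of $N\ge1$ points, then $(\Xi(t))_{t\in A}$ has a Lebesgue density bounded by $e^{3\kappa k_2}\{C(nq)^r\}^N\pi(A)$.*

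**Completion of the proof.** Let $k=\lceil C_2k_2\rceil$ with $C_2\ge1$. We choose $\beta$, then $C_2$, and then $q_0$. By (5.4), $|g_0|\le Ck_2^{-r}=C(nq)^{-r}q^{-r/(2r+1)}$. For small $q_0$ we therefore have
$$|g_0|\le\delta,\qquad\|\Xi^{(l)}\|\le c_2k^{-(r-l)}. \tag{5.5}$$
In particular, the event $\|\widehat\phi-g_0^{(l)}\|\le c_2k^{-(r-l)}$ is contained in $E$. It suffices to show that $\mathcal P(E)\le e^{-k_2}$.

Let $S$ be the set of design points whose error comes from the atom in (5.2), and let $\Omega$ be the event that $S$ is regular. Lemma 5.1(i) with $q'=q$ and Markov's inequality give
$$\mathcal P(\Omega^c)\le e^{-2k_2}\sum_{N\ge1}2^{-N}=e^{-2k_2}. \tag{5.6}$$

Let $\mathcal P'$ be obtained from $\mathcal P$ by giving the responses outside $S$ mean zero in place of $g_0(T_i)$. Given $\theta$, $\Xi$, $S$ and the design, the second moment of $d\mathcal P/d\mathcal P'$ is at most $\exp(Cnk_2^{-2r}/\delta^2)=\exp(Ck_2/\beta^2)$. Thus
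$$\mathcal P(E\cap\Omega)\le e^{Ck_2/\beta^2}\,\mathcal P'(E\cap\Omega)^{1/2}. \tag{5.7}$$

Let $\mathcal P_0$ make all the responses independent $N(0,\delta^2)$ variables, independent of $\theta$ and the design. Fix $\theta$ and the design. For a set $A$ of design points, let $\varphi_A$ be the $\mathcal P_0$-density of the corresponding responses $Y_A$. For regular $A$, let $p_A$ be the density of $(g_0(t))_{t\in A}$. The law of the responses under $\mathcal P'$, restricted to $\Omega$, has $\mathcal P_0$-density
$$Z=E_S\big[1\{S\text{ regular}\}\,p_S(Y_S)/\varphi_S(Y_S)\big].$$

Let $S'$ be a conditionally independent copy of $S$, and put $A=S\cap S'$. When $S$ and $S'$ are regular, integrating out the responses outside $A$ gives
$$E_0\Big[\frac{p_S(Y_S)}{\varphi_S(Y_S)}\frac{p_{S'}(Y_{S'})}{\varphi_{S'}(Y_{S'})}\Big]=\int\frac{p_A^2}{\varphi_A}\le(5\delta)^{|A|}\sup p_A .$$
The inequality uses $|g_0|\le\delta$, and the expression equals one if $A$ is empty. The set $A$ is regular in this case, and it contains each design point independently with probability $q^2$. Averaging over the design and using both parts of Lemma 5.1, we obtain
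$$E_0Z^2\le1+e^{(3\kappa+1)k_2}\sum_{N\ge1}\{Cq\delta(nq)^r\}^N\le2e^{(3\kappa+1)k_2},$$
provided that $\beta=q\delta(nq)^r$ is small enough.

By (5.1), $\mathcal P_0(E)\le e^{-k/8}$. The Schwarz inequality gives $\mathcal P'(E\cap\Omega)\le e^{Ck_2-k/16}$. With $\beta$ now fixed, (5.6) and (5.7) yield
$$\mathcal P(E)\le e^{-2k_2}+e^{Ck_2-k/32},$$
where $C$ does not depend on $C_2$. For large $C_2$ this is at most $2e^{-2k_2}\le e^{-k_2}$. In each case the supremum over $g_0$ is at least the average over the prior, and Theorem 1 follows. ∎

**Proof of Lemma 5.1.** (i) The variable $nqT$ has density at most $B/(nq)$. The expectation is therefore at most
$$(Bq'/q)^N\int_{0<z_1<\dots<z_N<nq}\pi\,dz .$$
Use the variables $d_1=z_1$ and $d_i=z_i-z_{i-1}$. Since $\sum d_i\le k_2L$, we may insert the factor $e^{k_2}\prod e^{-d_i/L}\ge1$ and integrate each $d_i$ over $(0,\infty)$. The integral over $d_1$ is $L^{-\eta}\le1$. Each of the others is at most
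$$\int_0^1x^{\eta-1}dx+\int_1^Lx^{-1-\eta}dx+L^{-\eta}\le1+2/\eta.$$

(ii) Put $D_1=L$ and $D_i=\max(x_{i-1},x_i)$ for $i\ge2$. We first show that the density is at most $\{C(nq)^r\}^Nw$, where
$$w=\prod_{i=1}^N\frac{D_i}{x_i\,\alpha(D_i)}. \tag{5.8}$$

For each $i$, choose a level $\ell\in(D_i/4,D_i/2]$ and an integer $\nu$ with $|z_i/\ell-\nu|\le1/2$. The function $\chi(z/\ell-\nu)$ equals one at $z_i$ and vanishes when $|z-z_i|\ge D_i$. So it vanishes at $z_1,\dots,z_{i-2}$, and at all earlier points if $x_i=D_i$. If $x_i<D_i$, then $x_i=z_i-z_{i-1}$, and we use instead
$$\ell^{-1}(z-z_{i-1})\,\chi(z/\ell-\nu).$$
In either case we have a combination of the two functions indexed by $(\ell,\nu)$ whose coefficient vector has length at most 5. It vanishes at all earlier points and is at least $x_i/D_i$ at $z_i$.

Condition on all the random coefficients except the at most $2N$ just selected. Then $(\Xi(t_i))_i$ is an affine function of the selected coefficients, with matrix $V$, say. The combinations above show that row $i$ of $V$ has distance at least $c(nq)^{-r}\alpha(D_i)x_i/D_i$ from the span of the earlier rows. The product of these distances is $\det(VV^{\mathsf T})^{1/2}$.

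The joint density of the selected coefficients is at most $9^N$ times the standard normal density. Their image therefore has density at most $9^N\det(VV^{\mathsf T})^{-1/2}$. This proves the bound involving (5.8).

It remains to bound $w$. The function $\widetilde\alpha(x)=\alpha(x)/x$ is increasing, and
$$w=X_-^{r+\eta}X_+^{-(r-\eta)}\prod_i\frac{\widetilde\alpha(x_i)}{\widetilde\alpha(D_i)},$$
where each factor of the last product is at most one.

Consider a maximal run of long gaps that is followed by a short gap $x_{i'}$. Let $x_j$ be its largest member. Since $D_i\ge x_{i-1}$, the factors with $j<i\le i'$ have product at most
$$\widetilde\alpha(x_{i'})/\widetilde\alpha(x_j)\le x_j^{-(r-1-\eta)}.$$
These index ranges are disjoint for different runs. Let $U$ be the product of the largest members of all such runs. As $U\le X_+$, we obtain
$$w\le\pi(A)\,X_-^{r-1+2\eta}\,U^{-\{2(r-1)-3\eta\}}. \tag{5.9}$$

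If there are no short gaps, this finishes the proof. Otherwise, let $A'\subset A$ consist of the endpoints of the short gaps. It has the same short gaps as $A$, and one long gap for each of the runs just considered. That gap is at most the sum of the gaps in the run. (For the first run this holds because $x_1=L$.) Hence the product of the long gaps of $A'$ is at most $2^NU$.

Regularity, applied to $A'$, now gives
$$X_-^{1-\eta}\le e^{3k_2}(8C_1)^NU^{1+\eta}.$$
Raise this to the power $\kappa$ and substitute it in (5.9). By (5.3), the remaining power of $U\ge1$ is nonpositive. Thus $w\le e^{3\kappa k_2}C^N\pi(A)$. ∎

## 6. Proof of Theorem 2

**Outline.** The main assertion is that, if $nq^2$ exceeds a constant, then for each $x$, with probability at least $3/4$,
$$g_0\text{ is acceptable, and }|g(x)-g_0(x)|\le C\varepsilon\text{ for every acceptable }g. \tag{6.1}$$
Its proof compares upper and lower bounds for the concentration function
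$$Q(v)=\sup_yF((y-v,y+v]).$$
If an acceptable curve stays at distance $v$ from $g_0$ on a window, then (2.1) forces $Q(v)$ to be small. It cannot stay that far away on a window of length $w_3$. As it returns toward $g_0$, condition (2.2) requires it to pass near many observations, which forces $Q(v)$ to be large.

We need two lemmas, whose proofs are given last. Write $\Delta=g-g_0$.

**Lemma 6.1.** *There are constants $A_1$, $A_2=(5A_1/b)^2$, $A_3$ and $C_3$ such that, if $nq^2$ exceeds a constant, the following hold together with probability at least $3/4$.*

(i) *For every window $J$ and every closed half-line $W$,*
$$\big|\#\{i:T_i\in J,\ u_i\in W\}-n\mathcal P(T\in J)F(W)\big|\le A_1\sqrt{n|J|}.$$

(ii) *The function $g_0$ satisfies (2.2).*

(iii) *With $a=C_3s$, every $g\in\mathcal H$ satisfying (2.2) has*
$$\int_IF([\Delta(t)-a,\Delta(t)+a])\,dt\ge\frac{b}{16B}\,qh\qquad\text{for every cell }I.$$

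Group the cells into *blocks* of $p$ consecutive cells. Call a block *steep* if the oscillation of $\Delta$ on it is at least $C_4\bar s$, where $C_4=\max(2C_3,8p^r)$.

**Lemma 6.2.** *Suppose that $g\in\mathcal H$ satisfies the inequality in Lemma 6.1(iii), and let $v>0$.*

(i) *If the images under $\Delta$ of the blocks cover $[v,2v]$, then $Q(v)\ge cqv/\bar s$.*

(ii) *If the images of the steep blocks cover a subset of $[v,2v]$ of measure at least $v/2$, then $Q(v)\ge cqv/s$.*

We also use a consequence of the Markov inequality $\max_J|P'|\le2m^2|J|^{-1}\max_J|P|$ for polynomials of degree at most $m$. If $J$ is divided into $p=4m^2$ equal parts, then
$$|P|\ge\tfrac12\max_J|P|\quad\text{throughout one of the parts.} \tag{6.2}$$

**Proof of (6.1).** Work on the event of Lemma 6.1. By (i), (ii) and the symmetry of $F$, the function $g_0$ is acceptable.

Let $g$ be acceptable. If $\Delta\ge v$ on a window $J$, then $R_i\le u_i-v$ there. Among the observations in $J$, therefore,
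$$\#\{R_i\le y\}-\#\{R_i\ge-y\}\ge\#\{u_i\le y+v\}-\#\{u_i\ge v-y\}.$$
Using (2.1), Lemma 6.1(i) and symmetry, we conclude that
$$\Delta\ge v\text{ on }J\quad\Longrightarrow\quad Q(v)\le\frac{4A_1}{b\sqrt{n|J|}}. \tag{6.3}$$

Put $v=A\varepsilon$, where $A\ge2$ is a large constant on which no other constant in this argument depends. Suppose that $|\Delta(x)|\ge6v$.

On $[x,x+H/4]$, the function $\Delta$ differs from its Taylor polynomial at $x$ by at most $2H^r\le2\varepsilon$. By (6.2), $|\Delta|\ge2v$ on some window $[x_\nu,x_\nu+w_1]$. The two signs are treated alike, so assume that $\Delta\ge2v$ there. Then (6.3) gives
$$Q(v)\le C/\sqrt{nH}=Cq\varepsilon/s. \tag{6.4}$$

If $v\le s$, then $[-\sigma,\sigma]$ is covered by at most $2s/v$ half-open intervals of length $2v$. This gives $Q(v)\ge qv/(2s)$, contradicting (6.4) for large $A$.

Hence $v>s$ and $Q(v)\ge q$. By (6.3) and the choice of $A_2$, the inequality $\Delta\ge v$ cannot hold throughout a window of length at least $w_3$. So $w_1<w_3$, and $\Delta$ falls below $v$ within $[x_\nu,x_\nu+w_3]$. This interval lies in $[x,x+pw_3]$, which is covered by the blocks. Lemma 6.2(i) gives
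$$Q(v)\ge cqv/\bar s. \tag{6.5}$$

If $\sigma\ge h^r$, then $\bar s\le2s$, and (6.5) contradicts (6.4). So assume that $\sigma<h^r$. Then $\bar s\le2h^r$, while $\varepsilon\ge H^r\ge k_2^{-r}$. Since $r>1$,
$$q(\varepsilon/\bar s)^3\ge c\,q^{-(r-1)/(2r+1)}\{\log(e/q)\}^{-3r}\ge c. \tag{6.6}$$
In particular, $\bar s\le C\varepsilon$.

Suppose that $\Delta\ge v$ on $[x_\nu,x_\nu+w_2]$. Then $w_2<w_3$, so $w_2=\varepsilon h/\bar s$. From (6.3), (6.5), (6.6) and $nqh\ge1$,
$$C\ge nw_2Q(v)^2\ge cA^2(nqh)\,q(\varepsilon/\bar s)^3\ge cA^2,$$
which is false for large $A$.

Thus $\Delta$ takes every value in $[v,2v]$ on $[x_\nu,x_\nu+w_2]$. At most $w_2/h+2$ blocks meet this interval. Those that are not steep have images of total length at most
$$C_4\bar s\,(w_2/h+2)\le C_4(\varepsilon+2\bar s)\le v/2$$
for large $A$. Lemma 6.2(ii) now gives $Q(v)\ge cqv/s$, again contradicting (6.4). Hence $|\Delta(x)|<6A\varepsilon$, which proves (6.1).

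**Completion of the proof.** Put $\tau=s/(q\sqrt n)=k_1^{-r-1/2}+k_2^{-r-1/2}$. Then
$$\varepsilon=\max\{\tau,\tau^{2r/(2r+1)}\}\le2k_*^{-r}.$$
Replacing $n$ by $\lfloor n/j\rfloor$ multiplies $\varepsilon$ by at most $(2j)^{r+1/2}$. For large $C_0$, (6.1) applies to all the subsamples used in Section 2. With $A_4$ large, Hoeffding's inequality gives
$$\mathcal P\{g_0(x)\notin\mathcal I_j\}\le e^{-j/8}.$$

If $\mathcal I_j,\dots,\mathcal I_{j_0}$ all contain $g_0(x)$, then $\widetilde g(x)\in\mathcal I_j$, and its error is at most $2e_j$. Consequently,
$$E\big[|\widetilde g(x)-g_0(x)|^2\,1\{g_0(x)\in\mathcal I_{j_0}\}\big]\le\sum_{j\ge1}4e_j^2e^{-(j-1)/8}\le Ck_*^{-2r}.$$

There are at most $(m+1)n$ nodes. So the event $\Omega'$ that $g_0(x)\in\mathcal I_{j_0}$ at every node has probability at least $1-Cn^{-2}$.

Let $k=\lceil k_*\rceil$. Interpolation at $m+1$ equally spaced nodes is bounded and reproduces polynomials of degree $m$. Also, $g_0$ is within $Ck^{-r}$ of the spline space in the supremum norm (Schumaker (1981, Corollary 6.21)). It follows that
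$$E[\|\widehat g_n-g_0\|^2\,1_{\Omega'}]\le Ck^{-2r}.$$
On each knot interval, compare $\widehat g_n$ with a Taylor polynomial of $g_0$. The equivalence of norms on polynomials gives
$$\|\widehat g_n^{(l)}-g_0^{(l)}\|\le Ck^l(\|\widehat g_n-g_0\|+k^{-r}).$$
Theorem 2 follows from Chebyshev's inequality. ∎

**Proof of Lemma 6.1.** For (i), condition on the number of design points in $J$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality. Together with the binomial variance of that number, this bounds the second moment of the supremum over $W$ by $Cn|J|$. There are $3p$ windows, so (i) fails with probability at most $1/16$ for large $A_1$. This fixes $A_1$ and $A_2$.

There are at most $C/q$ cells, and $nqh=A_3\Lambda$, where $\Lambda=\log(e/q)$. Let $N_I$ be the number of design points in $I$. For large $A_3$, Chernoff's inequality shows that, except with probability $1/16$, (ii) holds and $N_I\le2n\mathcal P(T\in I)$ for all cells.

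For (iii), put $\zeta=(A_0/(nq))^r$ with $A_0\ge1$. On a cell $I$, subtract from $\Delta$ its Taylor polynomial of degree $m$ at the left endpoint. By the entropy bound of Kolmogorov and Tikhomirov (1959), the possible remainders have a uniform $\zeta$-net $\mathcal N$ with
$$\log|\mathcal N|\le C(1+h\zeta^{-1/r})=C(1+A_3\Lambda/A_0).$$
Consider the sets
$$\mathcal T=\{(t,u):t\in I,\ |u-\phi(t)-P(t)|\le\sigma+\zeta\},\qquad\phi\in\mathcal N,\quad\deg P\le m.$$
For fixed $\phi$, each is an intersection of two sets from classes of VC dimension $m+1$. The whole class therefore has shatter coefficient $\mathbb S(N)\le|\mathcal N|(N+1)^{2(m+1)}$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)). For $N$ i.i.d. points, with probability at least $1-\omega$, the count $X$ of every set in the class and its mean $\mu$ satisfy
$$X-\mu\le2\sqrt{X\Gamma},\qquad\Gamma=\log\{4\mathbb S(2N)/\omega\}.$$
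In particular, $X\le2\mu+4\Gamma$.

Apply this in each cell, conditionally on $N_I$, with $1/\omega$ equal to 16 times the number of cells. On the event $N_I\le2n\mathcal P(T\in I)$,
$$\Gamma\le C(\Lambda+\log A_3+A_3\Lambda/A_0)\le bnqh/16,$$
if we first take $A_0$ large and then $A_3$ large.

The band of half-width $\sigma$ about $\Delta$ lies in one of the sets $\mathcal T$. That set lies in the band of half-width $\sigma+2\zeta\le a$ about $\Delta$, where $a=2A_0^rs$. So (2.2) implies
$$bnqh/2\le4nB\int_IF([\Delta(t)-a,\Delta(t)+a])\,dt+bnqh/4,$$
which is (iii). The total failure probability is at most $3/16$. ∎

**Proof of Lemma 6.2.** For a block $K$, let $D$ be the oscillation of $\Delta$ on $K$, and let $W_K$ be the interval $\Delta(K)$ enlarged by $a$ on each side. The hypothesis gives $F(W_K)\ge cq$. If $K$ is not steep, then $|W_K|\le C\bar s$, and hence
$$F(W_K)\ge cq|W_K|/\bar s. \tag{6.7}$$

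If $K$ is steep, then $\mu=\max_K|\Delta'|\ge D/(ph)$. The Taylor polynomial of $\Delta'$ of degree $m-1$ at a maximizing point has error at most $2(ph)^{r-1}\le\mu/4$. By (6.2), $|\Delta'|\ge\mu/4$ throughout some cell $I\subset K$.

For each $y$, the set $\{t\in I:|\Delta(t)-y|\le a\}$ then has measure at most $8aph/D$, and it is empty unless $y\in W_K$. By Fubini's theorem, $cqh\le8aphF(W_K)/D$. Since $|W_K|=D+2a\le2D$,
$$F(W_K)\ge cq|W_K|/s. \tag{6.8}$$
As $s\le\bar s$, (6.7) holds for every block.

It remains to show the following. If finitely many intervals $W$ satisfy $F(W)\ge\lambda|W|$ and cover at least half of $[v,2v]$, then $Q(v)\ge\lambda v/8$.

If some $|W|\ge v$, cover $W$ by at most $2|W|/v$ half-open intervals of length $2v$. This gives $Q(v)\ge\lambda v/2$. Otherwise, the intervals that meet $[v,2v]$ lie in $(0,3v)$. Choose a subfamily with the same union in which no point is covered more than twice. Then $2Q(v)\ge F((0,3v))\ge\lambda v/4$.

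Applying this with (6.7) and (6.8) proves the lemma. ∎

## 7. Proof of Theorem 3

We use only error distributions in $\mathcal F(q,0)\subset\mathcal F(q,\sigma)$. If $q$ exceeds a constant $q_1>0$, then $1\le k_2\le q_1^{-2}nq^2$, and Theorem 1 with $\sigma=0$ gives the result. So let $q\le q_1$.

Since $\mathcal S$ is finite-dimensional, there is an $R$ such that $\|S\|<1$ implies $\sup|S|\le R$ for all $S\in\mathcal S$.

**Unbounded $\Psi$.** Choose $0=y_0<y_1<\dots<y_{4n^2}$ with
$$\Psi(y_j-R)>n\Psi(y_{j-1}+R).$$
Let $g_0=0$. Let $u$ be zero with probability $q$, and otherwise uniform on $\{\pm y_j:j\ge1\}$. With probability at least $1-q^n-1/8>1/2$, the largest $|u_i|$ is nonzero and is attained only once.

If $\|\widehat g\|<1$ on this event, the corresponding term in (1.2) with $S\equiv1$ exceeds all the others combined in absolute value. That is impossible, so $\|\widehat g\|\ge1\ge(nq^2)^{-r}$.

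**Bounded $\Psi$.** Normalize so that $\Psi(\infty)=1$. Divide $[0,1]$ into $k=\lceil nq^2/\beta\rceil$ equal intervals, where $\beta\in(0,1)$ is a small constant. Divide each interval into thirds.

Suppose first that every interval has an outer third containing at most $m$ knots. Then every interval contains a knot-free open subinterval of length $\ell=1/\{3k(m+1)\}$. Let $g_0$ be the sum of copies $\ell^r\psi((t-t_0)/\ell)$ placed on these $k$ subintervals. Since $\psi$ is not a polynomial, every $S\in\mathcal S$ has
$$\|S-g_0\|^2\ge ck\ell^{2r+1}\ge ck^{-2r},$$
which proves the assertion.

Otherwise, some interval $I$ has at least $m+1$ knots in each outer third. In each of those thirds, take a B-spline of order $m$ with integral one. Integrating their difference gives an $S\in\mathcal S$ with $0\le S\le1$ that equals one on the middle third and zero outside $I$.

Let $g_0=0$ and $u_i=y\epsilon_i$, where $\epsilon_i$ is zero with probability $q$ and a fair sign otherwise. Choose $y$ so that $\Psi(y-R)\ge1-1/n$. Let $N_0$ count the design points in $I$ with $\epsilon_i=0$. Let $N_1$ count those in the middle third with $\epsilon_i\ne0$. If $\|\widehat g\|<1$, then (1.2) implies
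$$\Big|\sum_i\epsilon_iS(T_i)\Big|\le N_0+1. \tag{7.1}$$

We have $EN_0\le B\beta/q$ and $EN_1\ge b\beta/(12q^2)$. For $q_1$ small in terms of $\beta$, the inequalities of Markov and Chebyshev show that, with probability at least $3/4$,
$$N_0\le8B\beta/q,\qquad N_1\ge b\beta/(24q^2).$$

Condition on the design, on the set of zero errors, and on the signs outside the middle third. The sum of the remaining $N_1$ signs takes each value with probability at most $N_1^{-1/2}$, and (7.1) permits at most $N_0+2$ values. On the preceding event, (7.1) thus has conditional probability at most $C(\sqrt\beta+q/\sqrt\beta)$.

Choose $\beta$, and then $q_1$, so that this is at most $1/4$. Then $\mathcal P\{\|\widehat g\|<1\}\le1/2$, which completes the proof. ∎
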